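# Geršgorin-certified secant corrections can cost multi-objective BFGS order κ iterations instead of log κ

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive trust region scheme of Bisui and Panda updates one matrix for all objectives through a secant equation corrected by function values. The correction is a positive definite matrix subject to one scalar relation. In this article it is shown that no choice certified by Geršgorin discs brings the worst-case iteration count below the order of the condition number $\kappa$. The example has two variables and two smooth objectives, whose Hessians agree with one constant matrix to any prescribed relative accuracy. From an open set of initial points and matrices, halving the optimality gap takes $\Omega(\kappa)$ iterations, although each is a successful full step followed by a BFGS update. After a common convex term is added to the objectives, the bound also holds for the initial matrix $I$. It applies as well to a strong Wolfe line search version with the usual parameters. On the same problems, that version needs only $O(\log\kappa)$ iterations if the correction is omitted or is placed along the gradient difference.

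**Keywords** Trust region method · Multi-objective optimization · Modified secant equation · Geršgorin circle theorem · Lower bound

**Mathematics Subject Classification** 65K05 · 90C29 · 90C53 · 90C60

## 1 Introduction

Consider the problem

$$(MOP)\quad \min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x))^T$$

with smooth, strongly convex objectives. A quasi-Newton method for (MOP) becomes cheaper if all objectives share one matrix $B^k$, as proposed by Ansary and Panda [1]. Bisui and Panda [3] place this idea in a trust region scheme and use the modified secant equation

$$B^{k+1}s^k=v^k+A^ks^k,\qquad {s^k}^TA^ks^k=\tau u^k, \tag{1}$$

with $\tau=1$. Here $s^k$ is the step, $v^k$ is a weighted gradient difference, and $u^k$ is computed from function values and gradients. They take $A^k$ to be a multiple of the identity. When $u^k\le0$ or ${s^k}^Tv^k\le0$, a fallback update is used, whose positive definiteness comes from the Geršgorin circle theorem. No rate of convergence is given.

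For one objective, the scalar choice of $A^k$ is due to Wei, Li and Qi [11] for $\tau=1$ and to Zhang, Deng and Chen [15] for $\tau=3$. Yuan and Wei [13] proved global and superlinear convergence with $u^k$ replaced by its positive part. Y. Yuan [14] instead rescales the gradient difference, which preserves invariance under linear changes of variables; see also [16]. Yang, Deng and Tang [12] study another function-value correction of a common matrix. These works concern convergence, curvature accuracy and numerical performance.

The closest negative results concern other updates. Powell [8] showed on two-variable quadratics that DFP corrects an excessive eigenvalue far more slowly than BFGS. Arjevani, Shalev-Shwartz and Shamir [2] used a rotated quadratic to show that diagonal scalings are no better than scalar ones in stationary linear methods. For ordinary BFGS with Wolfe steps, Jin, Jiang and Mokhtari [6] proved the global rate $1-c/\kappa$, followed by faster phases. We know of no published lower bound that separates (1) from the ordinary secant equation.

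This article asks how much can be gained from the freedom in $A^k$ if Geršgorin discs are to certify it. On quadratics $u^k=0$, so the scheme of [3] uses only its fallback. That defect is easily repaired, and the example below never triggers the fallback. For $n=m=2$, every $\tau>0$ and all large $\kappa$, the following is proved.

- Every sequence of certified corrections needs $\Omega(\kappa)$ iterations on one nearly quadratic problem, from an open set of initial data. The corrections may be chosen with full knowledge of $F$ (Theorem 1).
- With a convex term added to the objectives, the bound holds for $B^0=I$ and a suitable $x^0$ (Theorem 2).
- On these problems, the line search version needs exactly order $\kappa$ iterations with the scalar correction. It needs $O(\log\kappa)$ with $A^k=0$ or with the rescaling of [14] (Theorem 3).

The counts refer to halving the optimality gap, and all constants are independent of $\kappa$. The proof rests on a cycle. Cycles are a familiar source of nonconvex counterexamples for BFGS [5]. The present one is attracting and drifts along a convex valley.

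Section 2 describes the methods, and Sect. 3 constructs the example. The bounds are proved in Sect. 4. Section 5 displays the cycle numerically, and Sect. 6 concludes.

## 2 Preliminaries

From now on $n=m=2$, and norms are Euclidean. Put $D(x,d)=\max_j\nabla f_j(x)^Td$. Let $\omega(x)$ be the least norm of a convex combination of the gradients, so that $x$ is critical exactly when $\omega(x)=0$.

**Definition 1** (see [9]) The optimality gap is $U(x)=\sup_y\min_j\,[f_j(x)-f_j(y)]$.

If every objective decreases by at least some amount, so does $U$. If $\nabla^2f_j\succeq L_0I$ for all $j$, then every convex combination $g=\sum_j\lambda_j\nabla f_j(x)$ satisfies

$$U(x)\le \sup_y\sum_j\lambda_j[f_j(x)-f_j(y)]\le\frac{\|g\|^2}{2L_0}. \tag{2}$$

For $B\succ0$, the *full step* $d$ minimizes $D(x,d)+\frac12d^TBd$. It is characterized by $Bd=-g$ with $g=\sum_j\lambda_j\nabla f_j(x)$, where the convex weights $\lambda_j$ are supported on the indices attaining $D(x,d)$. Hence

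$$b:=d^TBd=-D(x,d),\qquad \|d\|\le\|B^{-1}\|\max_j\|\nabla f_j(x)\|. \tag{3}$$

With $s^k=x^{k+1}-x^k$ and $f=\sum_j\lambda_j^kf_j$, the quantities in (1) are

$$v^k=\nabla f(x^{k+1})-\nabla f(x^k),\qquad u^k=2[f(x^k)-f(x^{k+1})]+{s^k}^T[\nabla f(x^k)+\nabla f(x^{k+1})].$$

Dropping the index, the update is

$$B^+=B-\frac{Bss^TB}{s^TBs}+\frac{\gamma\gamma^T}{s^T\gamma},\qquad\gamma=v+As. \tag{4}$$

It satisfies $B^+s=\gamma$ and $\det B^+=\det B\cdot s^T\gamma/s^TBs$.

**Definition 2** For $u>0$, a *certified correction* is a symmetric matrix $A$ with $s^TAs=\tau u$ and $a_{ii}\ge\sum_{j\ne i}|a_{ij}|$ for all $i$.

Such a matrix is positive semidefinite by the Geršgorin circle theorem [10]. Let $u_+=\max\{u,0\}$, and let $M$ be the mean Hessian of $f$ along the step, so that $Ms=v$. Three particular corrections will be compared.

- The *scalar* correction is $A=\tau u_+I/\|s\|^2$. It is certified when $u>0$, and for $\tau=1$ it is the choice of [3].
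- The *zero* correction is $A=0$.
- The *proportional* correction is $A=\tau u_+M/s^Tv$. It gives $\gamma=(1+\tau u_+/s^Tv)v$, so $M$ need not be computed.

**Algorithm TR** is the scheme of [3, Sect. 3.4] with the choice of $A^k$ left open. Only the following features are needed.

1. The first radius is the bound on $\|d\|$ in (3).
2. The ratio is the largest decrease among the objectives divided by the predicted reduction, which is $b/2$ for a full step.
3. If the ratio is at least one, the step is accepted and the next radius is at least the bound in (3).
4. The update (4) is used if $u>0$ and $s^Tv>0$.
5. The run stops when $\|d\|$ is below a tolerance, assumed to be at most one.

**Algorithm LS** sets $s=td$, where $t>0$ satisfies the strong Wolfe conditions

$$f_j(x+td)\le f_j(x)-c_1tb\quad(j=1,2),\qquad |D(x+td,d)|\le c_2b. \tag{5}$$

It takes $t=1$ whenever this is admissible. It then applies (4), with $A=0$ if $u\le0$. We assume $0<c_1\le1/12$ and $5/6\le c_2<1$, which includes the usual values $10^{-4}$ and $0.9$.

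**Definition 3** A full step is *good* if $u>0$, $s^Tv>0$, both objectives decrease by more than $b/12$, one decreases by more than $b/2$, and $|D(x+d,d)|<5b/6$.

As long as the full steps are good, both algorithms take them and apply (4).

## 3 Methodology

Fix $\tau>0$ and $0<\eta\le1/4$. The example is built in coordinates $w=(\xi,z)$, with $x=Tw$ for a matrix $T$ chosen later. Full steps, their multipliers, $U$, $u$, (4) and (5) are unaffected by this substitution, provided $B$ and $A$ are replaced by $T^TBT$ and $T^TAT$. In this section $B$ denotes the transformed matrix, and a step is written $s=(a,\delta)^T$.

### 3.1 Construction of the objectives

Let $p\in(0.45,0.46)$ be the positive root of $2p^3+4p^2=1$, and put

$$h=\frac1{2(1+2p)},\qquad r=\frac1{2(1+p)},\qquad B_*=\begin{pmatrix}h&r\\ r&1\end{pmatrix}^{-1}.$$

The equation for $p$ is equivalent to $r^2=hp$. In particular $B_*\succ0$.

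For an even function $\varphi\in C^\infty(\mathbb R)$ with compact support that vanishes near $0$, define

$$W(z,z')=2[\varphi(z)-\varphi(z')]+(z'-z)[\varphi'(z)+\varphi'(z')],\qquad K(z,z')=\frac{\tau W(z,z')}{z(z'-z)^2}.$$

Choose $\varphi$ so that

$$K(1,p)=2,\qquad\nabla K(1,p)=0,\qquad W(p,-1)>0. \tag{6}$$

To see that this is possible, prescribe $\varphi(p)=\varphi'(p)=0$, $\varphi(1)=(1-p)^2/(\tau p)$ and $\varphi'(1)=2\varphi(1)$. Then $W(1,p)=W(p,-1)=2(1-p)^2/\tau$. The two partial derivatives of $W$ at $(1,p)$ are

$$\varphi'(1)+(p-1)\varphi''(1),\qquad \varphi'(1)+(p-1)\varphi''(p).$$

They can be given any values by prescribing $\varphi''(1)$ and $\varphi''(p)$.

For $\mu,\varepsilon>0$ with

$$\varepsilon(1+\tau)(1+\|\varphi''\|_\infty)\le\eta, \tag{7}$$

define

$$f_1=\frac\mu2\xi^2-\xi+\frac12z^2+\varepsilon\varphi(z),\qquad f_2=f_1-\xi+\frac\varepsilon2z^2. \tag{8}$$

Both Hessians lie between $1-\eta$ and $1+\eta$ times $\operatorname{diag}(\mu,1)$. Quadratic terms do not contribute to $u$. Therefore, for any multipliers,

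$$u=\varepsilon W(z,z+\delta). \tag{9}$$

The minimizer of $f_1$ is $(1/\mu,0)$. Always $U\le f_1-\min f_1$, and taking this minimizer as $y$ in Definition 1 gives equality when $\xi\le1/\mu$. Thus

$$U=\frac{(1-\mu\xi)^2}{2\mu}+\frac12z^2+\varepsilon\varphi(z)\qquad(\xi\le1/\mu). \tag{10}$$

### 3.2 Corrections certified by the Geršgorin circle theorem

Let $E=e_1e_1^T$. For a suitable $T$, all certified corrections are close to multiples of $E$.

**Lemma 1** *Let $T$ have columns $t_1,t_2$, with $t_1$ parallel to $(1,2)^T$ and $0<\|t_2\|\le\|t_1\|$. For every certified correction $A$, the matrix $T^TAT$ is a positive multiple of $E+\Xi$, where $\|\Xi\|\le20\|t_2\|/\|t_1\|$.*

*Proof* Since $4|a_{12}|\le\frac12a_{11}+\frac72a_{22}$,

$$a_{11}+4a_{12}+4a_{22}\ge\tfrac12\operatorname{tr}A\ge\tfrac12\|A\|>0.$$

So $t_1^TAt_1\ge\|A\|\|t_1\|^2/10$. Divide $T^TAT$ by this entry. Each remaining entry then has modulus at most $10\|t_2\|/\|t_1\|$. □

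In the coordinates $w$, a certified correction therefore gives

$$\gamma=v+\tau u\,\frac{(E+\Xi)s}{s^T(E+\Xi)s}. \tag{11}$$

### 3.3 Determination of the trial steps

Write $\nu=\mu\xi$. Then

$$\nabla f_1=(\nu-1,\ z+\varepsilon\varphi'(z))^T,\qquad\nabla f_2-\nabla f_1=(-1,\ \varepsilon z)^T.$$

The gradients differ, so the multipliers $(1-\lambda,\lambda)$ are unique. Two kinds of step will alternate.

*Tied step.* Let $q=(\varepsilon z,1)^T$ and

$$s=\delta q,\qquad\delta=-\frac{\nabla f_1^Tq}{q^TBq},\qquad\lambda=(Bs)_1+\nu-1.$$

Both $Bs+\nabla f_1$ and $\nabla f_2-\nabla f_1$ are orthogonal to $q$. Comparing first components gives $Bs=-(1-\lambda)\nabla f_1-\lambda\nabla f_2$. Hence $s$ is the full step if $0<\lambda<1$.

*Free step.* Let $s=-B^{-1}\nabla f_1$ and $\lambda=0$. This is the full step if $a>\varepsilon z\delta$.

In both cases

$$v=\big(\mu a,\ (1+\lambda\varepsilon)\delta+\varepsilon\varphi'(z+\delta)-\varepsilon\varphi'(z)\big)^T.$$

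For $\Xi=0$, formulas (9) and (11) give

$$\gamma-v=\begin{cases}K(z,z+\delta)\,\delta\,e_1&\text{for a tied step},\\ \tau\varepsilon W(z,z+\delta)\,a^{-1}e_1&\text{for a free step}.\end{cases} \tag{12}$$

The first line contains no factor $\varepsilon$. An arbitrarily small departure from a quadratic thus produces a correction of order one.

### 3.4 An attracting cycle

Call $(z,B)$ the *state*. Its *mirror image* is obtained by changing the signs of $z$ and $B_{12}$. For $\mu=\nu=0$ and $\Xi=0$, let $P_\varepsilon$ be the map consisting of a tied step, a free step, each with its update, and passage to the mirror image. Formula (12) defines $P_\varepsilon$ also at $\varepsilon=0$. The computation below shows that no denominator vanishes at $(z,B,\varepsilon)=(1,B_*,0)$, so the map is jointly smooth near that point.

**Lemma 2** *The state $(1,B_*)$ is a fixed point of $P_0$, and the derivative of $P_0$ there has spectral radius less than one.*

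*Proof* Let $\varepsilon=0$ and $H=B^{-1}$. The tied step is $s=(0,-z/B_{22})^T$, and $\gamma=\delta(K,1)^T$. It leads to the state

$$\bar p=z\Big(1-\frac{\det H}{H_{11}}\Big),\qquad \bar B=\begin{pmatrix}1/\bar h+K^2&K\\ K&1\end{pmatrix},\quad\text{where }\bar h=H_{11}. \tag{13}$$

At $(1,B_*)$ we get $(\bar p,\bar h)=(p,h)$. By (6), replacing $K$ by the constant $2$ changes neither the value nor the derivative of $P_0$ there.

With $K=2$, the free step solves $\bar Bs=(1,-\bar p)^T$. This gives

$$a=\bar h(1+2\bar p),\qquad\delta=-(2a+\bar p),\qquad b=a^2/\bar h+\bar p^2.$$

Now $\gamma=(0,\delta)^T$. The secant equation determines the second column of the new inverse matrix, and its determinant is $\bar hb/\delta^2$. After mirroring, the state is therefore given by

$$z=2a,\qquad H_{11}=\frac{2a^2+\bar h\bar p^2}{(2a+\bar p)^2},\qquad H_{12}=\frac a{2a+\bar p},\qquad H_{22}=1. \tag{14}$$

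At $(\bar p,\bar h)=(p,h)$ we have $a=1/2$ and $2a^2+hp^2=h(1+p)^2$. So (14) is $(1,B_*)$, which proves the first assertion.

The products of two matrices in either order have the same nonzero eigenvalues. It therefore suffices to apply (14) first and (13) second. The resulting map is

$$(\bar p,\bar h)\mapsto\Big(\frac{2a^3}{2a^2+\bar h\bar p^2},\ \frac{2a^2+\bar h\bar p^2}{(2a+\bar p)^2}\Big),\qquad a=\bar h(1+2\bar p).$$

At the fixed point, $2a^2/(2a^2+hp^2)=2p$. The Jacobian in the variables $(\log\bar p,\log\bar h)$ is thus

$$J=\begin{pmatrix}\dfrac{6p-2}{1+2p}&2-2p\\[2mm] \dfrac{2-4p-4p^2}{(1+p)(1+2p)}&\dfrac{2p^2+3p-1}{1+p}\end{pmatrix}.$$

For $0.45<p<0.46$,

$$0<J_{11}<0.4,\qquad 0<J_{12}<1.1,\qquad -0.25<J_{21}<0,\qquad 0<J_{22}<0.56.$$

Hence $0<\operatorname{tr}J<1$ and $0<\det J<1/2$, so both eigenvalues lie in the open unit disc. □

**Lemma 3** *There is a compact neighbourhood $\mathcal N$ of $(1,B_*)$ such that, for every sufficiently small $\varepsilon>0$, some $\sigma\in(0,1/10]$ has the following property. Start from a state in $\mathcal N$ and take two full steps with (11), where $\mu,|\nu|,\|\Xi\|\le\sigma$ at each step. Then both steps are good and satisfy*

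$$|z|\ge0.4,\qquad|\delta|\ge1/2,\qquad\varepsilon/4\le|a|\le1,$$

*and the final state lies in the mirror image of $\mathcal N$. The same holds with $\mathcal N$ and its mirror image interchanged.*

*Proof* At the fixed point, with all parameters zero, the two steps have the following data.

| | Tied step | Free step |
|---|---|---|
| Change of $z$ | $1\to p$ | $p\to-1$ |
| $a$ | $0$ | $1/2$ |
| $\lambda$ | $p/(1+p)$ | $0$ |
| $b$ | $1-p$ | $1/2+p+p^2$ |
| Decrease of $f_1$ | $(1+p)b/2$ | $p^2/2$ |
| Decrease of $f_2$ | $(1+p)b/2$ | $(1+p^2)/2$ |
| $D(x+d,d)$ | $-pb$ | $b-p^2$ |

For the free step, $p^2>b/6$ and $1+p^2>b$. Hence the conditions of Sect. 3.3 and the inequalities of Definition 3 hold strictly, with $u>0$ replaced by $W>0$. The latter holds by (6).

By Lemma 2, the derivative of $P_0$ is a strict contraction in some norm. Let $\mathcal N$ be a closed ball in this norm about $(1,B_*)$. Take it so small that $P_0$ maps it into its interior and that the strict inequalities persist on it. We may also require $|z|>0.4$, $|\delta|>1/2$ and $|a|<1$ for both steps, $|z\delta|>1/4$ for the tied step, and $a>1/4$ for the free step.

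By compactness, all of this remains true for small $\varepsilon>0$. Fix such an $\varepsilon$. Then $u=\varepsilon W>0$ and $|a|>\varepsilon/4$ for both steps. So the denominator of (11) stays away from zero for small $\Xi$, and both steps depend continuously on the state and on $(\mu,\nu,\Xi)$. A second use of compactness gives $\sigma$.

The last assertion follows because the objectives are even in $z$ and mirroring preserves $\|\Xi\|$. □

## 4 Convergence analysis

Fix $\varepsilon$ satisfying (7) and Lemma 3, and fix the corresponding $\sigma$. Put

$$B_i=B_*+(2^{i-1}-1)E/h,\qquad i\ge1.$$

Choose $T$ with $T^TT=B_N$. After a rotation, $t_1$ is parallel to $(1,2)^T$. We have $\|t_2\|^2=1/(1-p)<2$, while $\|t_1\|\to\infty$ as $N\to\infty$. Fix $N$ so large that

$$20\|t_2\|/\|t_1\|\le\sigma,\qquad(2^{N-1}-1)\varepsilon^2\ge16h. \tag{15}$$

Only $\mu$ now varies. The condition number $\kappa$ of $Q=T^{-T}\operatorname{diag}(\mu,1)T^{-1}$ is continuous in $\mu$ and has exact order $1/\mu$ as $\mu\to0$. So it takes all large values.

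Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\tau,\eta,c_1,c_2$, but not on $\kappa$.

**Theorem 1** *Let $\tau>0$ and $0<\eta\le1/4$. The objectives (8), as functions of $x$, satisfy*

$$(1-\eta)Q\preceq\nabla^2f_j(x)\preceq(1+\eta)Q\qquad(x\in\mathbb R^2,\ j=1,2).$$

*There is a nonempty open set of pairs $(x^0,B^0)$, independent of $\kappa$, with the following property for all large $\kappa$. For every start in this set and every choice of certified corrections, Algorithms TR and LS satisfy, for $0\le k\le c\kappa$:*

1. *the step taken is a good full step, and $\|d^k\|\ge1$;*
2. *$\omega(x^k)\ge1/5$ and $U(x^k)>U(x^0)/2$.*

*Proof* The Hessian bounds follow from (7). Take the pairs for which $|\xi^0|<1$ and $(z^0,T^TB^0T)$ is interior to $\mathcal N$.

By Lemma 1 and (15), every certified correction has $\|\Xi\|\le\sigma$. As long as Lemma 3 applies, $|\xi^k|\le k+1$. By induction over pairs of steps, it therefore applies to every step with $\mu(k+2)\le\sigma$. This covers $k\le c\kappa$. These steps are good, and (15) gives

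$$\|d^k\|^2=s^TB_Ns\ge(2^{N-1}-1)a^2/h\ge1.$$

Both derivatives $\partial_zf_j$ have the sign of $z$ and modulus at least $(1-\eta)|z|\ge0.3$. Hence $|t_2^Tg|\ge0.3$ for every convex combination $g$ of the gradients in $x$. So $\omega(x^k)\ge0.3/\sqrt2>1/5$.

Finally, (10) gives $U(x^k)\ge0.81/(2\mu)$, whereas $U(x^0)=1/(2\mu)+O(1)$. □

The experiments in [3] start from the identity matrix. The next theorem covers that choice.

**Theorem 2** *There are a point $x^0$ and a convex function $\Psi\in C^\infty(\mathbb R^2)$ with bounded Hessian, both independent of $\kappa$, such that conclusions 1 and 2 of Theorem 1 hold for $(f_1+\Psi,f_2+\Psi)$ started at $x^0$ with $B^0=I$. This holds for all large $\kappa$ and every choice of certified corrections.*

Since $\Psi$ is fixed, the ratio of the upper and lower Hessian bounds is still of order $\kappa$.

*Proof* In the coordinates $w$, the initial matrix is $B_N$. We construct $N$ steps that lead into $\mathcal N$. At first let $\mu=0$.

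*The intended steps.* For a large number $\Lambda$, put

$$\bar n=B_*^{-1}e_1=(h,r)^T,\qquad w_i=(0,1)^T-i\Lambda\bar n\quad(0\le i\le N).$$

Let $\psi$ be the $C^1$ function on $[0,N\Lambda]$ whose derivative is linear between consecutive points $i\Lambda$, with

$$\psi(0)=f_1(w_0),\qquad\psi'(0)=-\nabla f_1(w_0)^T\bar n,\qquad\psi'(i\Lambda)=2^{i-1}\Lambda h\quad(i\ge1).$$

Suppose that $\Psi$ vanishes near $w_0$, and that for $i\ge1$ the function $f_1+\Psi$ has value $\psi(i\Lambda)$ and gradient $-2^{i-1}\Lambda e_1$ at $w_i$.

Since $r<4h/3$, the slope $\varepsilon zr-h$ of $f_2-f_1$ along $\bar n$ is at most $-2h/3$ for $z\le1$. Also $B_i\bar n=2^{i-1}e_1$. So the full step at $(w_i,B_i)$ is $\Lambda\bar n$, with $\lambda=0$ and $b=2^{i-1}\Lambda^2h$. It ends at $w_{i-1}$. Moreover $u=0$, because $\psi$ is quadratic on each segment. Take $\gamma=v$ for now.

For $i\ge2$ we have $v=2^{i-2}\Lambda e_1$, and (4) produces $B_{i-1}$. Both objectives decrease by at least $3b/4$, and $D(x+d,d)=-b/2$.

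For $i=1$ we have $v=\Lambda e_1+\nabla f_1(w_0)$, so the new matrix tends to $B_*$ as $\Lambda\to\infty$. The first objective decreases by $b/2+\Lambda\psi'(0)/2$, where $\psi'(0)\ge h-\frac54r\ge-\frac23h$. The second decreases by at least $b/2+\Lambda h/3$, and $D(x+d,d)=O(\Lambda)=o(b)$.

For large $\Lambda$, these steps therefore meet every requirement of Definition 3 except $u>0$, and the final state is interior to $\mathcal N$. Their lengths, and the values of $\omega$ at $w_1,\dots,w_N$, tend to infinity with $\Lambda$.

*Construction of $\Psi$.* Let $\vartheta(t)=\psi(t)-f_1(w_0-t\bar n)$. Then $\vartheta(0)=\vartheta'(0)=0$. For large $\Lambda$, away from the points $i\Lambda$,

$$\vartheta''\ge h-O(1/\Lambda)-\tfrac54r^2\ge h/3.$$

Define $\ell_0=0$ and

$$\ell_i(w)=\vartheta(i\Lambda)-[2^{i-1}\Lambda e_1+\nabla f_1(w_i)]^T(w-w_i),\qquad 1\le i\le N.$$

On the line through the points $w_i$, the function $\ell_i$ is the tangent of $\vartheta$ at $i\Lambda$. Hence $\ell_i(w_i)>\ell_l(w_i)$ for $l\ne i$, and $\ell_i(w_0)\le-h\Lambda^2/6$ for $i\ge1$.

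Let $\Omega=\{\xi\ge z^2/8-1\}$. For $i\ge1$ and $w\in\Omega$,

$$\ell_i(w)\le-\frac{h\Lambda^2}6+(2^{i-1}\Lambda-1)\Big(1-\frac{z^2}8\Big)+O(\Lambda)|z-1|\le-\frac{h\Lambda^2}6+O(\Lambda),$$

uniformly in $w$. Fix $\Lambda$ so large that this is below $-1$.

For small $\zeta>0$, let $\Psi$ be the convolution of

$$\max\{0,\ \ell_1+\zeta,\ \ell_2+\zeta+\zeta^2,\ \dots,\ \ell_N+\zeta+\dots+\zeta^N\}$$

with a fixed smooth symmetric probability density of sufficiently small support. Then $\Psi$ is nonnegative, convex and smooth, has bounded Hessian, and vanishes on $\Omega$. It equals the $i$th affine function on a neighbourhood of $w_i$ that does not depend on $\zeta$.

*The actual steps.* Let $\mu>0$ and $x^0=Tw_N$. We have $\|\Xi\|\le1/10$ and $h^2/\|\bar n\|^2=h/(h+p)>1/3$. So (11) gives $\gamma-v=O(u)$ for steps near $\Lambda\bar n$.

We claim, by induction for $i=N,\dots,1$, that the point and matrix differ from $(w_i,B_i)$ by $O(\zeta^{i+1}+\mu)$. Given this at index $i$, the step ends within the same order of $w_{i-1}$. The added constants then give

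$$u=2\zeta^i+O(\zeta^{i+1}+\mu).$$

Thus the new matrix differs from the intended one by $O(\zeta^i+\mu)$, which continues the induction. Fix $\zeta$ small, and then let $\mu$ be small. All $N$ steps have $u>0$ and are good. They end with $|\xi|<1$, $f_2<1$ and a state interior to $\mathcal N$.

Since $f_2\ge-2\xi+\frac38z^2$, the set $\{f_2\le1\}$ lies in $\Omega$. The subsequent steps of Theorem 1 decrease $f_2$, so $\Psi$ does not affect them. Finally, (10) holds for the new problem with $\Psi$ added on the right. Hence $U(x^0)=1/(2\mu)+O(1)$ as before. □

The upper bounds use the trace and determinant argument of Powell [7]; see also [4,6].

**Lemma 4** *Suppose that $L_0I\preceq\nabla^2f_j\preceq LI$ and $\nabla^2f_i\preceq2\nabla^2f_j$ everywhere, for all $i,j$. Then Algorithm LS with the scalar, zero or proportional correction satisfies*

$$U(x^k)\le e^{-ckL_0/L}\,U(x^0).$$

*Here $c$ depends only on $\tau,c_1,c_2$ and on upper bounds for $\operatorname{tr}B^0/L$ and $L^2/\det B^0$.*

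*Proof* Convexity gives $u\le s^Tv\le L\|s\|^2$. In all three cases $0\preceq A\preceq\tau LI$, and so $\|\gamma\|^2/s^T\gamma\le(1+\tau)L$. Taking traces in (4) yields

$$\operatorname{tr}B^k+\sum_{i<k}\|g^i\|^2/b_i\le CLk\qquad(k\ge1). \tag{16}$$

By (5), the slope along $s$ of some objective increases by at least $(1-c_2)tb$. The comparison of the Hessians gives $s^T\gamma\ge s^Tv\ge(1-c_2)tb/2$. Hence

$$\frac{\det B^{i+1}}{\det B^i}\ge\frac{1-c_2}{2t_i},$$

where $t_i$ is the step length. As $\det B^k\le(CLk)^2$, we obtain $\prod_{i<k}t_i\ge c^k$.

By (16) and the arithmetic-geometric mean inequality, $\prod_{i<k}b_i/\|g^i\|^2\ge(CL)^{-k}$. A second use of that inequality gives $\sum_{i<k}t_ib_i/\|g^i\|^2\ge ck/L$. Finally, (2) and (5) imply

$$U(x^{i+1})\le\Big(1-\frac{2c_1L_0t_ib_i}{\|g^i\|^2}\Big)U(x^i).$$

Multiplying these inequalities proves the lemma. □

**Theorem 3** *Consider the problems and starts of Theorems 1 and 2, with $\kappa$ large. The number of iterations that Algorithm LS needs to reach $U(x^k)\le U(x^0)/2$ is $\Theta(\kappa)$ with the scalar correction. It is $O(\log\kappa)$ with the zero or the proportional correction.*

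*Proof* The first assertion follows from Theorems 1 and 2 and Lemma 4, because $L$ and $B^0$ stay within fixed bounds and $L/L_0=O(\kappa)$.

For the second, consider first the problem of Theorem 2. The analysis of its first $N$ steps used only $\gamma-v=O(u)$, which holds for both corrections. Afterwards the iterates stay in $\{f_2\le1\}$, where $\Psi$ affects neither (4), (5) nor $U$. It therefore suffices to treat the starts of Theorem 1, with arbitrary step lengths satisfying (5).

*Normalization.* Both corrections are invariant under linear changes of variables. Use the coordinates $(\sqrt\mu\,\xi,z)$, in which the Hessians lie between $\frac34I$ and $\frac54I$. Integration by parts gives

$$W(z,z')=\int_z^{z'}(2t-z-z')\varphi''(t)\,dt.$$

With (7) and (9), this implies $\tau|u|\le\delta^2/4\le s^Tv/3$. Thus $\frac12I\preceq M+A\preceq2I$.

Put $\Gamma=\mu^{-1/2}$. Along the run $f_1-\min f_1\le C\Gamma^2$. Hence $|z|\le C\Gamma$, and both gradients have norm at most $C\Gamma$. Until the gap is halved, (2) gives $\|g^k\|\ge c\Gamma$.

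Let $\hat s_k=s^k/\|s^k\|$, and let $n_k$ be a unit vector orthogonal to it. Define

$$y_k=\frac{\gamma^k}{\|s^k\|},\qquad\alpha_k=\hat s_k^Ty_k,\qquad\theta_k=|n_k^T\hat s_{k+1}|,$$

$$\chi_k=\frac{\hat s_k^TB^k\hat s_k}{\det B^k},\qquad\beta_k=-\frac{D(x^k,\hat s_k)}\Gamma.$$

Then $\frac12\le\alpha_k\le2$, $\|y_k\|\le2$ and $\|y_k\|^2\le2\alpha_k$. In two variables, (4) reads

$$B^{k+1}=\frac{y_ky_k^T}{\alpha_k}+\frac{n_kn_k^T}{\chi_k},\qquad\det B^{k+1}=\frac{\alpha_k}{\chi_k}. \tag{17}$$

By Lemma 3 and compactness of $\mathcal N$, the numbers $b_0$, $\|d^0\|$ and $\mu\det B^0$ lie between positive constants. Hence

$$c\mu\le\chi_0\le C\mu,\qquad\beta_0^2\le C\chi_0. \tag{18}$$

We show that $\chi_k$ reaches a fixed positive level in $O(\log\kappa)$ steps, unless the gap is halved earlier.

*Three inequalities.* From (17),

$$\chi_{k+1}=\chi_k\big(y_k^T\hat s_{k+1}/\alpha_k\big)^2+\theta_k^2/\alpha_k.$$

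Expanding $\hat s_{k+1}$ in the basis $\hat s_k,n_k$ shows that the squared factor lies between $1-9\theta_k$ and $16$. Since $9\chi_k\theta_k\le\theta_k^2/4+81\chi_k^2$,

$$\chi_k+\tfrac14\theta_k^2-81\chi_k^2\le\chi_{k+1}\le16\chi_k+2. \tag{19}$$

Next, (5) and $D(x,-d)\ge-D(x,d)$ give $D(x^{k+1},\pm\hat s_k)\ge-c_2\Gamma\beta_k$. One of $\pm\hat s_k$ is within $2\theta_k$ of $\hat s_{k+1}$. Therefore

$$\beta_{k+1}\le c_2\beta_k+C\theta_k. \tag{20}$$

Finally, suppose that $\chi_k\le1/162$ and that the gap at $x^{k+1}$ is not yet halved. Then $\chi_{k+1}\ge\chi_k/2$, and (17) gives

$$\hat s_{k+1}^TB^{k+1}\hat s_{k+1}=\alpha_k\chi_{k+1}/\chi_k\ge\tfrac14,\qquad\|B^{k+1}\hat s_{k+1}\|\le2+\theta_k/\chi_k.$$

By (3), $\Gamma\beta_{k+1}$ equals $\|g^{k+1}\|$ times the quotient of these two quantities. Hence $c\chi_k\le\beta_{k+1}(2\chi_k+\theta_k)$, and so

$$\chi_k\le C(\beta_{k+1}^2+\theta_k^2+\chi_k^2). \tag{21}$$

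*Geometric growth.* Let $0<\bar\chi\le1/162$. Suppose that $\chi_k\le\bar\chi$ for $k<k_1$ and that the gap at $x^{k_1}$ is not yet halved. Put $S_l=\sum_{k<l}\chi_k$ for $1\le l\le k_1$. Since $c_2<1$, inequality (20) implies

$$\sum_{k<l}\beta_{k+1}^2\le C\Big(\beta_0^2+\sum_{k<l}\theta_k^2\Big).$$

Summing (19) gives

$$\chi_0+\tfrac14\sum_{k<l}\theta_k^2\le\chi_l+81\bar\chi S_l.$$

With (18) and (21), these yield $S_l\le C_0(\chi_l+\bar\chi S_l)$, where $C_0$ does not depend on $\bar\chi$. Fix $\bar\chi\le1/(2C_0)$. Then $S_l\le2C_0\chi_l$, and $S_{l+1}=S_l+\chi_l$ gives

$$\Big(1+\frac1{2C_0}\Big)^{k_1-1}\chi_0\le S_{k_1}\le2C_0\chi_{k_1}\le6C_0.$$

By (18), $k_1=O(\log\kappa)$.

Consequently, within $O(\log\kappa)$ steps either the gap is halved or an index $k$ with $\bar\chi<\chi_k\le3$ is reached. In the latter case, (17) gives $\operatorname{tr}B^{k+1}\le2+1/\bar\chi$ and $\det B^{k+1}\ge1/6$. The proof of Lemma 4 uses only (5), and here $L/L_0\le5/3$. It shows that $O(1)$ further steps halve the gap. □

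## 5 Numerical illustration

The values below come from the closed formulas for the limiting cycle and are not used in the proofs. We have $p\approx0.4516$, $h\approx0.2627$ and $r\approx0.3444$.

| $k$ | $\xi$ | $z$ | $B_{11}$ | $B_{12}$ | $B_{22}$ | Next step | Ratio in TR |
|---|---|---|---|---|---|---|---|
| 0 | 0 | 1 | 6.941 | −2.391 | 1.824 | tied | 1.452 |
| 1 | 0 | 0.452 | 7.806 | 2 | 1 | free | 1.042 |
| 2 | 0.5 | −1 | 6.941 | 2.391 | 1.824 | tied | 1.452 |
| 3 | 0.5 | −0.452 | 7.806 | −2 | 1 | free | 1.042 |
| 4 | 1 | 1 | 6.941 | −2.391 | 1.824 | tied | 1.452 |

Four iterations advance $\xi$ by one, while the minimizer of $f_1$ lies at $\xi=1/\mu$. The eigenvalues of $J$ have modulus about $0.67$.

The entry $B_{11}$ explains the delay. The true curvature in this direction is $\mu$. Over two steps, the negative term of (4) removes $3.135+0.865=4$ from $B_{11}$, and the correction at the tied step restores $K^2=4$. The correction thus cancels exactly what BFGS has learned about the flat direction.

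## 6 Conclusion

The example limits what can be proved for the scheme of [3] and its variants.

(i) No Geršgorin-certified choice of $A^k$ in (1) gives a worst-case count of $o(\kappa)$ iterations. For the initial data of Theorem 1, this holds however close the Hessians are to a constant matrix.

(ii) The delay does not come from the fallback update or from the radius, since neither takes effect. It also persists if every objective is required to achieve one sixth of the predicted reduction.

(iii) With a line search, the same problems take $O(\log\kappa)$ iterations under the proportional correction. For $u>0$, that matrix is also positive definite and satisfies (1). The loss is therefore caused by the direction that the certificate forces on $A^ks^k$.

The bounds concern the time needed to halve the gap, and they do not exclude eventual superlinear convergence. The logarithmic bound is proved for Algorithm LS only. The tied step needs two objectives, and the corresponding question for a single objective is not settled here.
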